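# Simpler Proofs for Testing Figures with Samples and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Berman, Murzabulatov, and Raskhodnikova proved three bounds on testing black-and-white planar figures with proximity parameter $\epsilon$. Half-planes can be tested from uniform samples in time $O(\epsilon^{-1})$. Convexity can be tested with adaptive queries in time $O(\epsilon^{-1})$. Testing convexity from uniform samples takes $\Omega(\epsilon^{-5/4})$ samples.

We give short, elementary proofs of all three, including the 1-sided error and the worst-case running times. The simplified lower bound argument also extends to the optimal bound $\Omega(\epsilon^{-4/3})$ for 2-sided error, which answers a question of those authors.

## 1 Introduction

We consider algorithms that inspect a few points of a planar figure and decide whether it has, approximately, a given shape. This is an instance of property testing [7, 10], first studied for images by Raskhodnikova [9]. We use the model of Berman, Murzabulatov, and Raskhodnikova [2, 3].

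A *figure* is a pair $(U,C)$, where the universe $U\subset\mathbb R^2$ is compact and convex and $C\subseteq U$ is measurable. Points of $C$ are *black*, and all other points of the plane are *white*. The figure is *convex* if $C$ is convex, and is a *half-plane* if some line separates the two colors within $U$. Let $\mu$ be the uniform probability measure on $U$. The figure is *$\epsilon$-far* from a property if $\mu(C\triangle C')\ge\epsilon$ whenever $(U,C')$ has the property.

**Definition 1.1.** *Let $\epsilon\in(0,1/2)$. An* $\epsilon$-tester *accepts figures that have the property and rejects figures that are $\epsilon$-far from it, in each case with probability at least $2/3$. It has* 1-sided error *if it accepts the former with probability 1. A* uniform *tester sees only independent samples from $\mu$ and their colors. An* adaptive *tester may also ask for the colors of points that it chooses as it runs.*

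The algorithm knows $U$, which is given with area 1, as in [3]. A sample, a query, and an arithmetic operation on reals (including rounding) each take unit time. Both properties, and the measure $\mu$, are unaffected by affine changes of coordinates.

The main result of [3] is that adaptive queries help for convexity and do not help for half-planes. How much geometry is needed to prove this?

### 1.1 Our Results

We reprove all three parts of that result at full strength, in Theorems 2.1, 3.1, and 4.3. Table 1 compares the proofs. Our only imported tool is that the upper convex hull of $n$ points, given in order of abscissa, can be computed in time $O(n)$ [1].

| Result | Proof in [3] | Proof here |
|---|---|---|
| Half-plane: uniform tester, time $O(\epsilon^{-1})$ | Central points; the Ham Sandwich, separation, and Carathéodory theorems; an enclosing rectangle; bucket sort; convex hulls | One symmetry bound, which gives both the error and the time |
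| Convexity: adaptive tester, time $O(\epsilon^{-1})$ | A reduction to a square from [2]; a bounding box; four corner walks; a count of fence squares; strips for point location | One chord, and a sweep on each side of it; one sum bounds both the time and the unclassified area |
| Convexity: $\Omega(\epsilon^{-5/4})$ uniform samples | Poissonization; nested regular polygons; trigonometric estimates; a four-triangle configuration | A parabola; three translates of a rectangle; a union bound |

Table 1: The ingredients of the original proofs and of ours.

Theorem 4.4 raises the lower bound to $\Omega(\epsilon^{-4/3})$, matching the uniform tester of [2]. That lower bound was proved in [2] for 1-sided error. The 2-sided case was left open in [3], and we know of no earlier solution. The three reproved theorems do not depend on it.

### 1.2 Connection to Learning

The closest later work on half-planes is by Chen, Ferreira Pinto Jr., Harms, Patel, and Servedio [5]. They obtain a 1-sided tester with $O(d/\epsilon)$ samples for halfspaces in $\mathbb R^d$, under any distribution. Their proof combines Kirchberger's theorem, the support vector machine, and the learning bound for stable compression schemes of Bousquet, Hanneke, Moran, and Zhivotovskiy [4]. Earlier, Epstein and Silwal [6] gave a 2-sided tester for finite point sets through LP-type problems. These results are more general than Theorem 2.1. Our planar proof needs none of their tools, and it also gives the running time.

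For the two convexity theorems, we know of no proofs other than those of [3]. As in that paper, the adaptive tester yields a learner (Corollary 3.3).

### 1.3 Our Techniques

The half-plane tester maintains a separating line through two samples. The $n$th sample is one of these two with probability at most $2/n$, so the line seldom changes. On a far figure, however, each new sample refutes the line with probability at least $\epsilon$. The $2/n$ estimate is a known device: it is Seidel's backward analysis of incremental linear programming [11], and the leave-one-out argument of Vapnik and Chervonenkis [12]. Hayakawa, Lyons, and Oberhauser [8] use a related symmetry for random convex hulls. Here one estimate replaces both the geometric analysis and the time analysis of [3].

For convexity, we keep the plan of [3]: find extreme black samples, walk along the boundary, and check the outcome on new samples. The simplification comes from using the chord between two extreme samples as the horizontal axis. This normalizes every universe at once. It also gives a black point in every column, so the boundary on each side of the chord is described by a unimodal sequence of integers.

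The idea of coloring small regions either whole or by halves, used for the lower bound, is also from [3]. We place the regions along a parabola, where a shear takes each to the same fixed shape, and we certify distance by midpoints. The optimal bound uses the additional classical fact that one rotation of $\mathbb R^3$ can negate any two given vectors.

## 2 The Uniform Tester for Half-Planes

**Theorem 2.1.** *Being a half-plane has a uniform $\epsilon$-tester with 1-sided error whose sample complexity and worst-case running time are $O(\epsilon^{-1})$.*

*Proof.* With probability 1, no three samples are collinear, and we assume this throughout.¹

**Definition 2.1.** *A* bridge *of a finite set of colored points is a pair $(b,w)$ of its points, with $b$ black and $w$ white, such that all other black points lie to the left of the directed line from $b$ to $w$, and all other white points lie to its right.*

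**Lemma 2.2.** *A set has at most one bridge. It has one if both colors occur and some line strictly separates them.*

*Proof.* Call a vector from a black point to a white point a *difference*. If $(b,w)$ is a bridge, then every other difference points strictly to the right of $w-b$. Two vectors cannot each point strictly to the right of the other, so the bridge is unique.

If a line strictly separates the colors, all differences have positive inner product with one of its normals. So there is a leftmost difference $w-b$. Comparing it with the differences $w'-b$ shows that no white point $w'$ is left of the line $bw$. Comparing it with the differences $w-b'$ shows that no black point $b'$ is right of it. Thus $(b,w)$ is a bridge. □

> **Algorithm 1: Uniform half-plane tester.**
>
> 1. Set $m=\lceil12/\epsilon\rceil$ and draw samples $p_1,\dots,p_{2m}$. Let $H$ be the constant coloring that agrees with $p_1$.
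> 2. For $n=2,\dots,2m$, call round $n$ a *miss* if $H$ gives $p_n$ the wrong color. On a miss, look for a bridge of $\{p_1,\dots,p_n\}$ that contains $p_n$. If there is none, **reject**. Otherwise, make $H$ black to the left of that bridge and white to its right.
> 3. **Accept**.

After each completed round, either all points so far have the same color and $H$ is constant, or $H$ is defined by their bridge. On a miss, every bridge of $\{p_1,\dots,p_n\}$ contains $p_n$. Indeed, a bridge avoiding $p_n$ would be the unique bridge of the earlier points, so $H$ would have colored $p_n$ correctly. Hence the algorithm rejects only when it has seen both colors and there is no bridge. By Lemma 2.2, it accepts a half-plane with probability 1.

For every figure, at most two of $p_1,\dots,p_n$ belong to a bridge of these points. By symmetry,

$$\Pr\big[\{p_1,\dots,p_n\}\text{ has a bridge containing }p_n\big]\le 2/n. \tag{1}$$

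Every miss implies this event, apart from at most one miss that causes rejection. So the expected number of misses in rounds $m+1,\dots,2m$ is at most $1+m\cdot\frac2m=3$.

Suppose the figure is $\epsilon$-far from being a half-plane and is accepted with probability $q$. Each of these $m$ rounds is reached with probability at least $q$. Once reached, it is a miss with probability at least $\epsilon$, because $H$ is a half-plane determined by earlier samples. Therefore $\epsilon mq\le3$, and $q\le1/4$.

**Running Time.** A round without a miss takes constant time. A miss in round $n$ takes time $O(n)$: scan the differences involving $p_n$, replacing the current candidate whenever the next one points to its left, and then check whether the survivor is a bridge. If the required bridge exists, it wins every comparison and survives.

By (1), the expected total time, including a possible rejecting round, is $O(m)+\sum_{n\le2m}\frac2n\cdot O(n)=O(m)$. Stop and accept if the time exceeds 12 times this bound. The error remains 1-sided and, by Markov's inequality, is at most $1/4+1/12=1/3$. □

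¹ To accept half-planes even on degenerate samples, accept whenever an orientation test finds three collinear samples. Any other run is unchanged by a small perturbation, which can make samples from a half-plane strictly separable with no three collinear.

## 3 The Adaptive Tester for Convexity

**Theorem 3.1.** *Convexity has an adaptive $\epsilon$-tester with 1-sided error whose query complexity and worst-case running time are $O(\epsilon^{-1})$.*

*Proof.* Let $m=\lceil64/\epsilon\rceil$. Two points $a,b\in U$, with $b$ at horizontal distance $d>0$ to the right of $a$, define *chord coordinates* $(x,y)$ as follows. The coordinate $x$ is the old abscissa, shifted and scaled so that $a$ and $b$ get $0$ and $m$. The coordinate $y$ of a point $p$ is $m$ times the signed area of the triangle $abp$.

This affine map scales abscissas by $m/d$ and vertical segments by $md/2$. Also, a triangle with vertices in $U$ originally has area at most 1. So, in chord coordinates,

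$$a=(0,0),\qquad b=(m,0),\qquad U\subseteq\{|y|\le m\},\qquad \operatorname{area}(U)=m^2/2 .$$

> **Algorithm 2: Adaptive convexity tester.**
>
> 1. Draw $m$ samples. If no two black samples have different abscissas, **accept**. Otherwise, switch to the chord coordinates of a leftmost black sample $a$ and a rightmost black sample $b$.
> 2. Perform the following pass twice, the second time with $y$ replaced by $-y$.
>
>    (a) Set $h=0$. For $i=0,\dots,m$: while $(i,h+1)$ is black, increase $h$ by 1; while $h>0$ and $(i,h)$ is white, decrease $h$ by 1; then record $h_i=h$. **Reject** as soon as $h$ has changed more than $2m$ times in this pass.
>
>    (b) Compute the upper convex hull of the points $(i,h_i)$, viewed as a concave function $\varphi$ on $[0,m]$. Define $\psi(x)=\max(h_i,h_{i+1})+2$ for $i\le x<i+1$.
>
>    (c) Call a point $(x,y)\in U$ with $0\le x<m$ *bad* if it is white and $0\le y\le\varphi(x)$, or black and $y\ge\psi(x)$. Draw $m$ new samples, and **reject** if one is bad.
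> 3. **Accept**.

**Lemma 3.2.** *If the figure is convex, Step 2(a) does not reject and no point is bad.*

*Proof.* The chord $ab$ is black, so the black points on the line $x=i$ form an interval containing $(i,0)$. Hence the sweep moves directly to the largest integer $h_i$ for which $(i,h_i)$ is black. Convexity gives $h_j\ge\min(h_i,h_l)$ for $i<j<l$. Thus the sequence first rises and then falls, within $[0,m]$, and $h$ changes at most $2m$ times.

A point with $0\le y\le\varphi(x)$ lies in the convex hull of $a$, $b$, and the points $(i,h_i)$, so it is black.

Finally, let $(x,y)$ be black, with $i\le x<i+1$. We show that $y<\psi(x)$, and we may assume $y\ge2$. The triangle with vertices $a$, $b$, and $(x,y)$ is black. Its slice at height $y-1$ contains $(x,y-1)$ and has length $m/y\ge1$. So the slice contains $(i,y-1)$ or $(i+1,y-1)$. Therefore $\max(h_i,h_{i+1})\ge\lfloor y-1\rfloor>y-2$. □

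So convex figures are always accepted. Now let the figure be $\epsilon$-far from convex. Then $\mu(C)\ge\epsilon$, since the empty set is convex. Use vertical lines to cut off a leftmost and a rightmost part of $C$, each of measure $\epsilon/4$. Step 1 samples both parts, except with probability at most $2(1-\epsilon/4)^m\le2e^{-16}$. Assume that it does. Then Step 2 is reached, and the black points outside the slab $0\le x<m$ have measure at most $\epsilon/2$.

Both sweeps are determined by $a$ and $b$. If either rejects, we are done. Otherwise, $\sum_i|h_{i+1}-h_i|\le2m$ in each pass. Since $\varphi\ge\min(h_i,h_{i+1})$ on $[i,i+1]$, the *gap* $\{\varphi(x)<y<\psi(x)\}$ has area at most

$$\sum_{i=0}^{m-1}\big(|h_{i+1}-h_i|+2\big)\le4m .$$

The two gaps together have measure at most $8m/(m^2/2)\le\epsilon/4$.

Let $\varphi_1,\varphi_2$ be the hulls from the two passes, and let $\beta_1,\beta_2$ be the measures of their sets of bad points. The set

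$$K=\{(x,y)\in U:\ 0\le x<m,\ -\varphi_2(x)\le y\le\varphi_1(x)\}$$

is convex. A point of $C\triangle K$ is a black point outside the slab, a point of a gap, or a bad point. Hence

$$\mu(C\triangle K)\le\epsilon/2+\epsilon/4+\beta_1+\beta_2. \tag{2}$$

The left side is at least $\epsilon$, so $\beta_1+\beta_2\ge\epsilon/4$. The probability that neither pass samples a bad point is at most $e^{-m(\beta_1+\beta_2)}\le e^{-16}$. The total error is at most $3e^{-16}<1/3$.

**Query Complexity and Running Time.** A sweep visits $m+1$ columns and changes $h$ at most $2m+1$ times. The points $(i,h_i)$ are produced in sorted order, so their upper hull and the values $\varphi(0),\dots,\varphi(m)$ take time $O(m)$ to compute [1]. Since $\varphi$ is linear between consecutive integers, a sample is checked in constant time using $i=\lfloor x\rfloor$. The total is $O(m)=O(\epsilon^{-1})$. □

**Corollary 3.3.** *Given a convex figure $(U,C)$, an adaptive algorithm can find, in time $O(\epsilon^{-1})$, a convex set $K\subseteq C$ such that $\mu(C\setminus K)<\epsilon$ with probability at least $2/3$.*

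*Proof.* Output the set $K$ above, or the empty set if Step 1 halts. By Lemma 3.2, $K\subseteq C$, which suffices when $\mu(C)<\epsilon$. Otherwise, (2) holds with probability at least $1-2e^{-16}$, and $\beta_1=\beta_2=0$. □

## 4 The Lower Bound for Uniform Convexity Testers

Our universes in this section are rectangles. Scaling the axes turns each into the unit square.

### 4.1 Preliminaries on Midpoints and Collisions

**Definition 4.1.** *An* obstacle of size $\alpha$ *consists of three disjoint translates $Z-v,\ Z,\ Z+v\subseteq U$, each of area $\alpha$, of which the middle one is white and the other two are black.*

**Lemma 4.1.** *Within an obstacle of size $\alpha$, every convex set differs from $C$ on area at least $\alpha$.*

*Proof.* For each $z\in Z$, a convex set differs from $C$ at one or more of $z-v$, $z$, and $z+v$. Integrate over $z$. □

**Lemma 4.2.** *Fix $k$ disjoint regions of $U$, each of measure $p$. Suppose that two random figures agree with one fixed figure outside the regions, and that each colors different regions independently. Suppose also that the colors of any $r$ points in one region have the same joint distribution in both figures. Then the probabilities that a uniform tester with $s$ samples accepts the two figures differ by at most $k(sp)^{r+1}$.*

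*Proof.* Condition on the positions of the samples. Unless some region contains $r+1$ of them, their colors are identically distributed in the two cases. By a union bound, this exception has probability at most $k\binom{s}{r+1}p^{r+1}$. □

### 4.2 The Lower Bound

**Theorem 4.3.** *A uniform $\epsilon$-tester for convexity needs $\Omega(\epsilon^{-5/4})$ samples, even with 2-sided error.*

*Proof.* Let $\epsilon\le1/100$ and $k=\lfloor1/(10\sqrt\epsilon)\rfloor$. Take $U=[0,2k]\times[0,6k^2]$, of area $12k^3$. For each $c\in\{1,3,\dots,2k-1\}$, introduce the area-preserving affine coordinates

$$t=x-c,\qquad u=y-2cx+c^2 .$$

They satisfy $u-t^2=y-x^2$. The *lens* at $c$ is the set $\{t^2\le u<1\}$. It lies in the strip $|t|<1$ and has area $4/3$, hence measure $1/(9k^3)$.

Outside the lenses, color a point of $U$ black exactly when $y\ge x^2$. Toss an independent fair coin for each lens, and define two random figures.

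- In $\mathcal P$, the coin determines the color of the whole lens.
- In $\mathcal N$, the coin determines the color of the half with $t>0$. The rest of the lens gets the other color.

The figure $\mathcal P$ is always convex, because whitening a lens amounts to intersecting $\{y\ge x^2\}$ with the half-plane $\{u\ge1\}$.

In $\mathcal N$, each strip contains an obstacle of size $1/8$. By symmetry, assume that the half with $t>0$ is white. In the coordinates $(t,u)$, take

$$Z=(0,\tfrac12)\times(\tfrac34,1),\qquad v=(\tfrac12,\tfrac12).$$

Then $Z$ lies in the white half, $Z-v$ lies in the black half, and $Z+v$ lies above the lens. All three are in $U$, since $y\le x^2+\frac32\le6k^2$ on them. By Lemma 4.1, the distance of $\mathcal N$ from convexity is always at least $(k/8)/(12k^3)=1/(96k^2)\ge\epsilon$.

In both figures, each point of a lens is black with probability $1/2$. A tester's acceptance probabilities on them differ by at least $1/3$, so Lemma 4.2 with $r=1$ gives $k\big(s/(9k^3)\big)^2\ge1/3$. Thus $s\ge k^{5/2}=\Omega(\epsilon^{-5/4})$. □

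### 4.3 The Optimal Exponent

The three theorems of [3] are now proved. To strengthen the last one, we construct figures to which Lemma 4.2 applies with $r=2$.

**Theorem 4.4.** *A uniform $\epsilon$-tester for convexity needs $\Omega(\epsilon^{-4/3})$ samples, even with 2-sided error.*

*Proof.* For a rotation $R\in SO(3)$ and $t\in[-1,1]$, let

$$g_R(t)=(1-t^4)^3\,\big\langle(1,t,t^2),\ R\,(t^2,t,1)\big\rangle .$$

This polynomial and its first two derivatives vanish at $\pm1$. Its coefficient of $t^2$ is $\operatorname{tr}R=1+2\cos\theta$, where $\theta$ is the angle of $R$. Hence $g_R''(0)\ge-2$ for all $R$, and $g_I''(0)=6$. Fix a constant $M\ge1$ that bounds $|g_R|$ and $|g_R''|$ for all $R$.

**Claim 4.5.** *For a uniformly random rotation $R$ and any $t,t'$, the pair $(g_R(t),g_R(t'))$ has the same distribution as its negative.*

*Proof.* Let $T$ be the half-turn about an axis orthogonal to both $(t^2,t,1)$ and $(t'^2,t',1)$. It negates both vectors, so $g_{RT}=-g_R$ at $t$ and $t'$. The rotation $RT$ is also uniform. □

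Let $\kappa(t)=\max_R\big(-g_R''(t)\big)$. This function is continuous, with $\kappa(\pm1)=0$, $\kappa(0)\le2$, and $|\kappa|\le M$. For an integer $k$ chosen below, define $G$ on $[0,2k]$ by $G(0)=G'(0)=0$ and $G''(c+t)=\kappa(t)$, for odd $c$ and $|t|\le1$. Then $|G|\le2Mk^2$.

Take $U=[0,2k]\times[-4Mk^2,4Mk^2]$. Draw independent uniform rotations $R_c$, and set

$$F_\pm(c+t)=G(c+t)\pm g_{R_c}(t).$$

Let $\mathcal P$ be black where $y\ge F_+(x)$, and let $\mathcal N$ be black where $y\ge F_-(x)$. The function $F_+$ is twice continuously differentiable, and $F_+''\ge0$ by the choice of $\kappa$. So $\mathcal P$ is always convex.

If $R_c=I$, then $F_-''(c)\le2-6<0$. So a short chord of the graph near $c$, raised slightly, has its endpoints strictly above the graph and its midpoint strictly below. By continuity, small equal discs about these three points form an obstacle for all $R_c$ in a neighborhood of $I$. We take the discs within vertical distance 1 of the graph, so they lie in $U$.

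Up to an added affine function, $G(c+t)$ depends on neither $c$ nor $k$. Hence there are absolute constants $\alpha,\rho>0$ such that each strip $|x-c|<1$ independently contains an obstacle of size $\alpha$ with probability at least $\rho$. For large $k$, with probability at least $9/10$, at least $\rho k/2$ strips do. By Lemma 4.1, $\mathcal N$ is then $(\lambda/k^2)$-far from convex, where $\lambda=\alpha\rho/(32M)$.

Choose $k=\lfloor\sqrt{\lambda/\epsilon}\rfloor$, with $\epsilon$ small. A tester's acceptance probabilities on $\mathcal P$ and $\mathcal N$ then differ by at least $\frac23-\frac13-\frac1{10}>\frac15$.

The colors are fixed outside the $k$ regions $\{|x-c|<1,\ |y-G(x)|\le M\}$, each of measure $1/(4k^3)$. By Claim 4.5, Lemma 4.2 applies with $r=2$. It gives $k\big(s/(4k^3)\big)^3\ge1/5$, so $s\ge k^{8/3}=\Omega(\epsilon^{-4/3})$. □

## 5 Conclusion and Open Problems

The three theorems of [3] follow from a symmetry bound, a sweep along a chord, and a collision bound. Together with the $O(\epsilon^{-4/3})$-sample tester of [2], Theorem 4.4 shows that testing convexity from uniform samples has complexity $\Theta(\epsilon^{-4/3})$ with either type of error.

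We do not know whether $O(\epsilon^{-1})$ queries suffice for convexity when they may be placed freely but must all be chosen in advance. It would also be interesting to find a version of the chord sweep for higher dimensions.
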